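\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\capa}{\operatorname{cap}}

\title{ReLU Networks Fit One Data Point per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension of the set of predictions that a deep ReLU network can make on a prescribed finite data set, or equivalently the maximal rank of its neural tangent kernel. Consider any architecture with scalar output and hidden widths at least two, and let $D$ be its number of parameters minus its number of hidden neurons. On \emph{every} set of $N$ points in general position, the dimension is exactly $\min\{N,D\}$. For arbitrary data in $\R^d$, we give a formula in terms of the affine subspaces spanned by the data, which is correct up to changing the width of the first layer by $d$. Finally, we find the sharp constant in the memory capacity problem. For wide networks with at least two hidden layers, the largest $N$ such that any $N$ distinct inputs can be given arbitrary real labels is asymptotic to the number of weights between hidden layers.
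\end{abstract}

\section{Introduction}

A neural network is trained and tested through its values on finitely many inputs. For an architecture $\A$ and a finite set $X\subseteq\R^d$, these values form the \emph{evaluation map} $\theta\mapsto f_\theta|_X\in\R^X$. We write $\dim_X(\A)$ for the dimension of its image. This is the maximal rank of the Jacobian of the evaluation map, and hence of the empirical neural tangent kernel (NTK).

Both extreme values of this dimension have a concrete meaning. If $\dim_X(\A)=|X|$, then there is an open set of parameters on which every critical point of the squared loss interpolates the data. If $\dim_X(\A)<|X|$, almost no labels can be fitted. In the other direction, the scaling symmetry of ReLU neurons gives $\dim_X(\A)\le D$, where $D$ is the number of parameters minus the number of hidden neurons. Equality means that the values on $X$ determine the parameters in some open set up to scaling and finitely many choices.

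\citet{GM} proved that $D$ is attained for \emph{some} finite set $X$ whenever the input and hidden widths are at least two. Their argument reads the parameters from the breakpoints of the whole function, so the set $X$ is adapted to the network. They list identifiability from finite data as an open problem. In learning, however, the data come first. This leads to our main question:
\begin{quote}
\emph{How many degrees of freedom does a ReLU network have on a given data set?}
\end{quote}
Full rank only guarantees that an open set of labels can be fitted. The classical memory capacity problem asks for more:
\begin{quote}
\emph{How many parameters are needed to fit all real labels on all sets of $N$ inputs?}
\end{quote}

Activation patterns cannot be chosen freely, since each neuron must cut the data with a half-space in the preceding layer. Known constructions for deep networks gain control of the patterns by giving up at least a constant fraction of the parameters. We avoid this loss.

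\subsection{Our Contributions}

Let $\A=(d,n_1,\dots,n_L,1)$ have hidden widths at least two.
\begin{enumerate}
\item \textbf{A Peeling Framework:} In Section~\ref{sec:peeling}, we show that a condition on the first layer alone implies that the entire network attains full rank.

\item \textbf{Data in General Position:} For every $X$ in general position,
\[
\dim_X(\A)=\min\{|X|,D\}
\]
(Theorem~\ref{thm:general}). Thus the NTK is nonsingular for some parameter if and only if $|X|\le D$, and any $D$ such points identify an open set of networks up to finitely many choices. The dimension formula of \citet{GM} follows, for any number of outputs.

\item \textbf{Arbitrary Data:} On an affine subspace of codimension $c$, the network has at most $D-cn_1$ degrees of freedom. Theorem~\ref{thm:arbitrary} shows that this is the only obstruction, up to $d$ neurons in the first layer. For $n_1\ge d$, it determines $\dim_X(\A)$ for every finite $X$ with an error of at most $d(d+n_2)$. We do not know whether the error can be removed.

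\item \textbf{Sharp Memory Capacity:} For $L\ge2$, the memory capacity for real labels is
\[
\sum_{\ell=2}^{L}n_{\ell-1}n_\ell+O(n_1+\dots+n_L)
\]
whenever the hidden widths are at least six (Theorem~\ref{thm:capacity}). The implied constant is absolute.
\end{enumerate}

\subsection{Related Work}

\paragraph{Functional Dimension and Identifiability}
The rank of the evaluation map is the batch functional dimension of \citet{GLMW}. Its relation to local identifiability is studied by \citet{BMB}; see also \citet{SG}. Its maximum over all data sets was found for special families of architectures in the work of \citet{PL} and \citet{GLR}, and for all widths at least two by \citet{GM}. Our nested intervals in Section~\ref{sec:peeling} are inspired by the slab layers of the latter paper. The polynomial maps obtained by fixing an activation pattern, which we use to compute ranks, are studied by \citet{AM}.

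\paragraph{Rank of the Neural Tangent Kernel}
For random data, nonsingularity of the NTK with a parameter count that is optimal up to logarithmic factors is known for one hidden layer \citep{MZ} and for deep networks with smooth activations \citep{BAM}. \citet{NMM} treat deep ReLU networks with one wide layer. \citet{KMTM} show that most activation regions have full rank under mild overparameterization. \citet{MT} compute the generic Jacobian rank for one hidden layer and smooth activations. Several of these works control typical parameters or the smallest eigenvalue, which we do not. Our results instead give the exact threshold, at every depth and for deterministic data.

\paragraph{Memory Capacity}
Cutting data in general position into groups of about $d$ points goes back to \citet{Baum}, and for one hidden layer Theorem~\ref{thm:general} is an easy application of this idea. For arbitrary inputs, \citet{YSJ} showed that two hidden ReLU layers fit $4\lfloor n_1/4\rfloor\lfloor n_2/4\rfloor$ real labels, and they extended this to deeper networks up to a constant factor. A construction with the same leading constant appears in \citet{SYZ}. Like these authors, we let each neuron cross zero once in each of many intervals. Theorem~\ref{thm:capacity} replaces their constant $1/4$ by the optimal constant $1$ and uses every pair of consecutive layers. Discrete labels on separated inputs are a different problem, where fewer parameters can suffice \citep{VYS}.

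\paragraph{Degenerate Data}
The best studied degenerate data set is the cube $\{0,1\}^d$, where a shallow network with a skip connection is the tropical restricted Boltzmann machine. \citet{CMS} conjectured that it has the expected dimension and proved this in ranges given by binary codes. The non-tropical version was settled by \citet{MM}. Our restriction to overloaded subspaces in Section~\ref{sec:arbitrary} is modeled on the Horace method for polynomial interpolation \citep{AH}.

\section{Preliminaries}

\paragraph{Notation}
We write $[t]_+=\max\{0,t\}$ and let $\Aff$ be the space of affine functions on $\R^d$. Throughout, $X\subseteq\R^d$ is finite and nonempty. For $S\subseteq X$, put $\rk S=\dim\aff(S)+1$, with $\rk\emptyset=0$. The set $X$ is in \emph{general position} if all its subsets of size at most $d+1$ are affinely independent. For a function $h$, let $\sigma(h)$ be the indicator of $\{h>0\}$. For a linear space $V$ of functions and a function $\sigma$, put $\sigma V=\{\sigma\varphi\mid\varphi\in V\}$.

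We say that $V$ \emph{interpolates} $S$ if $V|_S=\R^S$. We often use the following \emph{triangular principle}: if $V$ interpolates $S$, and the functions in $V$ that vanish on $S$ interpolate $S'$, then $V$ interpolates $S\cup S'$.

\paragraph{ReLU Networks}
An architecture is a tuple $\A=(n_0,\dots,n_{L+1})$ with $n_0=d\ge1$ and $L\ge1$. A parameter $\theta=(W^\ell,b^\ell)_{\ell=1}^{L+1}$ defines preactivations and activations by
\[
a^0(x)=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=[z^\ell]_+,
\]
and the network computes $f_\theta=z^{L+1}$. Unless stated otherwise, we assume $n_{L+1}=1$ and $n_1,\dots,n_L\ge2$. We put
\[
q=n_2-1,\qquad C=1+\sum_{\ell=3}^{L+1}n_{\ell-1}n_\ell,\qquad\text{so that}\qquad D=n_1(d+1+q)+C.
\]
For one hidden layer, $q=0$ and $C=1$.

\paragraph{Dimension on a Data Set}
We define $\dim_X(\A)$ as the dimension of the semialgebraic set $\{f_\theta|_X\}_\theta$. It is monotone in $X$. A parameter is \emph{regular} if no hidden preactivation vanishes at a point of $X$. Its \emph{pattern} is the family of functions $\sigma^\ell_j=\sigma(z^\ell_j)$ on $X$. Regular parameters are open and dense, and the evaluation map is polynomial on the set of regular parameters with a given pattern. Since this map is continuous, and taking closures preserves dimension, $\dim_X(\A)$ is the maximal rank of its Jacobian at a regular parameter.

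Given a pattern, the \emph{frozen network} is obtained by replacing $a^\ell_j=[z^\ell_j]_+$ with $a^\ell_j=\sigma^\ell_jz^\ell_j$. It defines a polynomial map from the whole parameter space to $\R^X$.

\begin{lemma}\label{lem:frozen}
Fix the pattern of a regular parameter $\theta$. Then $\dim_X(\A)$ is at least the rank of the Jacobian of the frozen network at any parameter $\eta$, whether or not $\eta$ has this pattern.
\end{lemma}
\begin{proof}
The Jacobian of a polynomial map has its maximal rank on a dense set. Near $\theta$, the frozen network agrees with the evaluation map.
\end{proof}

\paragraph{The Expected Dimension}
For an integer $k\ge0$, define
\begin{equation}\label{eq:E}
E_k(X)=\min\Bigl\{\,|X|,\ \min_{\emptyset\ne S\subseteq X}\bigl(|X\setminus S|+k(\rk S+q)+C\bigr)\Bigr\}.
\end{equation}
It suffices to let $S$ range over the intersections of $X$ with affine subspaces.

\begin{lemma}\label{lem:upper}
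For every $X$, we have $\dim_X(\A)\le E_{n_1}(X)\le\min\{|X|,D\}$.
\end{lemma}
\begin{proof}
Let $\emptyset\ne S\subseteq X$. The vector $f_\theta|_S$ depends on the first layer only through the restrictions of its preactivations to $\aff(S)$. It is therefore a function of $n_1(\rk S+q)+C+\sum_{\ell=1}^L n_\ell$ parameters.

Multiply the incoming weights and bias of a hidden neuron by $\lambda>0$ and divide its outgoing weights by $\lambda$. This preserves the output, multiplies the preactivation of that neuron by $\lambda$, and preserves all other preactivations. At a regular parameter, these operations thus give $\sum_{\ell=1}^Ln_\ell$ independent kernel vectors. Hence the rows of the Jacobian indexed by $S$ have rank at most $n_1(\rk S+q)+C$. The other rows add at most $|X\setminus S|$. Taking $S=X$ gives the second inequality.
\end{proof}

\section{A Peeling Framework}\label{sec:peeling}

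In this section we reduce the construction of full-rank parameters to the first layer. We number the neurons of hidden layer $\ell$ by $0,\dots,m_\ell$, where $m_\ell=n_\ell-1$. Thus $m_2=q$ and $m_{L+1}=0$. Neuron $0$ of each hidden layer is called its \emph{carrier}. The carriers pass information to the output, and each of the other neurons is responsible for one block of data points.

\subsection{Peelings}

\begin{definition}\label{def:peeling}
A \emph{peeling} of length $m$ of a finite set $R\subseteq\R^d$ consists of functions $h_1,\dots,h_m\in\Aff$ without zeros on $R$ and of disjoint, possibly empty sets $I,B_1,\dots,B_m\subseteq R$ with the following properties.
\begin{itemize}
\item[(P1)] The function $h_i$ is positive on $B_i$ and negative on $I\cup B_1\cup\dots\cup B_{i-1}$.
\item[(P2)] We have $|B_i|\le\rk B_i+q$.
\item[(P3)] Suppose that $V_1,\dots,V_m$ are spaces of functions on $R$ such that $\sigma(h_i)\Aff\subseteq V_i\subseteq\sigma(h_i)\R^R$ and $V_i$ interpolates $B_i$. Then $V_1+\dots+V_m$ interpolates $R\setminus I$.
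\end{itemize}
We call $I$ the \emph{core} and the sets $B_i$ the \emph{blocks}.
\end{definition}

These conditions depend only on the signs of the $h_i$ on $R$. If the core and the blocks cover $R$, then (P3) follows from (P1) by the triangular principle. Taking $V_i=\sigma(h_i)\R^R$ in (P3) shows that at each point of $R\setminus I$ some $h_i$ is positive.

For the rest of this section, fix a peeling of $X$ of length $m_1$ and an integer $s\ge2$ such that
\begin{equation}\label{eq:core}
|I|\le C+q+s\quad\text{and all subsets of $I$ of size at most $s$ are affinely independent.}
\end{equation}
After a perturbation, each $h_i$ is injective on $X$. Choose $h_0\in\Aff$ that is injective and has no zeros on $X$, and order $I$ by increasing $h_0$. We choose its constant term so that, if $I\neq\emptyset$, the first point is the only point of $I$ where $h_0<0$. The functions $h_0,\dots,h_{m_1}$ form the first layer.

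We now distribute the core over the remaining layers. Choose initial segments $I=I_1\supseteq\dots\supseteq I_L$ with $|I_L|=\min\{|I|,s+1\}$. For $2\le\ell\le L$, choose partitions into consecutive, possibly empty segments
\[
I_{\ell-1}=I_\ell\sqcup B^\ell_1\sqcup\dots\sqcup B^\ell_{m_\ell}\sqcup Y_\ell,
\qquad |B^\ell_j|\le m_{\ell+1}+2,\qquad |Y_\ell|\le1.
\]
These choices can be made because
\[
s+1+\sum_{\ell=2}^L\bigl(m_\ell(m_{\ell+1}+2)+1\bigr)
=s+1+\sum_{\ell=2}^L(n_\ell n_{\ell+1}+n_\ell-n_{\ell+1})=C+q+s.
\]
Put $B^1_j=B_j$, $T_1=\Aff$, and $T_\ell=\spn\{1,h_0\}$ for $\ell\ge2$. By (P2) and the injectivity of $h_0$,
\begin{equation}\label{eq:codim}
T_\ell|_{B^\ell_j}\text{ has codimension at most }m_{\ell+1}\text{ in }\R^{B^\ell_j}\qquad(1\le\ell\le L).
\end{equation}
The missing dimensions will be supplied by the next layer, one by each neuron other than the carrier.

\subsection{Constructing the Pattern}

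\begin{lemma}\label{lem:pattern}
There is a regular parameter with first layer $h_0,\dots,h_{m_1}$ such that the following hold for $1\le\ell\le L$.
\begin{itemize}
\item[(a)] For $j\ge1$, the activation $a^\ell_j$ vanishes on $I_\ell\cup B^\ell_1\cup\dots\cup B^\ell_{j-1}$ and is positive and injective on $B^\ell_j$.
\item[(b)] Some linear combination $u_\ell$ of the activations of layer $\ell$ is strictly decreasing along $I_\ell$, and its values on $X\setminus I_\ell$ exceed all its values on $I_\ell$.
\item[(c)] If $\ell\ge2$, the carrier of layer $\ell$ is inactive exactly on $Y_\ell$.
\item[(d)] If $\ell\ge2$, then $T_{\ell-1}+\spn\{\sigma^\ell_1,\dots,\sigma^\ell_{m_\ell}\}$ interpolates each block $B^{\ell-1}_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\ell=1$, property (a) follows from (P1). Property (b) holds with $u_1=-a^1_0+M\sum_{i\ge1}a^1_i$ for large $M$, since the sum vanishes on $I$ and is positive on $X\setminus I$. Suppose that $\ell\ge2$ and that the earlier layers have been constructed.

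\emph{The carrier.} If $Y_\ell$ is nonempty, its point is the last point of $I_{\ell-1}$. By (b), this is the unique minimizer of $u_{\ell-1}$ on $X$. Hence $z^\ell_0=u_{\ell-1}-\beta_0$ satisfies (c) and has no zeros on $X$ for a suitable $\beta_0$. If $Y_\ell$ is empty, take $\beta_0<\min_Xu_{\ell-1}$.

\emph{The other neurons.} We construct them in the order $j=1,\dots,m_\ell$, in the form
\[
z^\ell_j=\beta-u_{\ell-1}+\sum_{i=1}^{m_{\ell-1}}w_ia^{\ell-1}_i.
\]
On $I_{\ell-1}$ the sum vanishes, so $z^\ell_j$ is strictly increasing there. Choose $\beta$ so that $z^\ell_j$ is positive on the final segment $B^\ell_j\cup\dots\cup B^\ell_{m_\ell}\cup Y_\ell$ and negative on the rest of $I_{\ell-1}$. This gives (a).

Next choose $w_1,w_2,\dots$ in this order. By (a) for layer $\ell-1$, the weight $w_i$ has no effect on $I_{\ell-1}$ or on the blocks preceding $B=B^{\ell-1}_i$. Let $z$ be the part of $z^\ell_j$ chosen before $w_i$. As $w_i$ increases, a point $x\in B$ becomes active at
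\[
w_i=-z(x)/a^{\ell-1}_i(x).
\]
Since $a^{\ell-1}_i$ is injective on $B$, two of these thresholds coincide for only one value of $\beta$. A small change of $\beta$ makes them all distinct and preserves the signs already fixed.

The available restrictions of $\sigma^\ell_j$ to $B$ are now the indicators of a maximal chain of subsets of $B$, and these span $\R^B$. We can therefore choose $w_i$, different from the thresholds, so that $\sigma^\ell_j|_B$ lies outside
\[
\bigl(T_{\ell-1}+\spn\{\sigma^\ell_1,\dots,\sigma^\ell_{j-1}\}\bigr)\big|_B,
\]
unless this space is already $\R^B$. After all $w_i$ are chosen, a last small change of $\beta$ removes any zeros on $X$. Once all $m_\ell$ neurons are constructed, (d) follows from \eqref{eq:codim}.

Finally, put $u_\ell=a^\ell_0+Ma^\ell_1$. This is where we use $n_\ell\ge2$. On $I_\ell$, this function equals $u_{\ell-1}-\beta_0$. On $X\setminus I_{\ell-1}$, it is at least $u_{\ell-1}-\beta_0$. On $I_{\ell-1}\setminus I_\ell$, we have $a^\ell_1>0$. So (b) holds for large $M$.
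\end{proof}

\subsection{Computing the Rank}

\begin{prop}\label{prop:rank}
If $X$ has a peeling of length $n_1-1$ satisfying \eqref{eq:core}, then $\dim_X(\A)=|X|$.
\end{prop}

\begin{proof}
Freeze the pattern of Lemma~\ref{lem:pattern} and consider the following parameter $\eta$. The carrier of the first layer has preactivation $h_0$. All later carriers and the output neuron have incoming weights $1$ and bias $0$. All other neurons have incoming weights $0$ and bias $1$. The frozen activations at $\eta$ are
\[
\tilde a^\ell_j=\sigma^\ell_j\quad(j\ge1),\qquad
\tilde a^1_0=\sigma^1_0h_0,\qquad
\tilde a^\ell_0=\sigma^\ell_0\sum_{i\ge0}\tilde a^{\ell-1}_i\quad(\ell\ge2).
\]
Let $J\subseteq\R^X$ be the column space of the Jacobian at $\eta$. By Lemma~\ref{lem:frozen}, it suffices to prove $J=\R^X$.

Among the hidden neurons, only the carriers have nonzero incoming weights. The derivative of the output with respect to any activation in layer $\ell$ is therefore $\pi_\ell=\prod_{k=\ell+1}^L\sigma^k_0$. Thus $J$ contains
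\begin{equation}\label{eq:columns}
1,\qquad \pi_1\sigma^1_j\Aff,\qquad\text{and}\qquad
\pi_\ell\sigma^\ell_j,\quad\pi_\ell\sigma^\ell_j\tilde a^{\ell-1}_i\quad(2\le\ell\le L)
\end{equation}
for all $i,j\ge0$. In particular, it contains $\pi_L=1$ and $\pi_{\ell-1}=\pi_\ell\sigma^\ell_0$ for $2\le\ell\le L$. By (c), the difference $\pi_\ell-\pi_{\ell-1}$ is the indicator of $Y_\ell$. It remains to show that $J$ interpolates $X\setminus Y$, where $Y=\bigcup_\ell Y_\ell$. On this set, all $\pi_\ell$ equal $1$.

For $i\ge1$, put
\[
V^\ell_i=\sigma^\ell_i\bigl(T_\ell+\spn\{\sigma^{\ell+1}_1,\dots,\sigma^{\ell+1}_{m_{\ell+1}}\}\bigr).
\]
By (a), this space vanishes on $I_\ell\cup B^\ell_1\cup\dots\cup B^\ell_{i-1}$. It interpolates $B^\ell_i$, by (d) if $\ell<L$ and by \eqref{eq:codim} if $\ell=L$.

By \eqref{eq:columns}, each function in $V^1_i$ agrees on $X\setminus Y$ with a function in $J$. For $\ell\ge2$, the same holds for $V^\ell_i$ on $I_{\ell-1}\setminus Y$. Here only the generator $\sigma^\ell_ih_0$ needs an argument. On $I_{\ell-1}\setminus Y$, all $\sigma^k_j$ with $k<\ell$ and $j\ge1$ vanish, so $\tilde a^{\ell-1}_0=\sigma^1_0h_0$. This differs from $h_0$ only at the first point of $I$, which lies in $I_L$, where $\sigma^\ell_i=0$. Hence $\sigma^\ell_ih_0=\sigma^\ell_i\tilde a^{\ell-1}_0$ on $I_{\ell-1}\setminus Y$.

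We now apply the triangular principle from the inside out. The space $\sigma^1_0\Aff$ vanishes at the first point of $I_L$. It interpolates the other points of $I_L$, which are affinely independent by \eqref{eq:core}. Since $1\in J$, the space $J$ interpolates $I_L$. If $\ell\ge2$ and $J$ interpolates $I_\ell\setminus Y$, then using $V^\ell_1,\dots,V^\ell_{m_\ell}$ in turn shows that it interpolates $I_{\ell-1}\setminus Y$. So $J$ interpolates $I\setminus Y$. Finally, $\sum_iV^1_i$ vanishes on $I$ and interpolates $X\setminus I$ by (P3).
\end{proof}

\section{Data in General Position}\label{sec:general}

For data in general position, parallel hyperplanes give a peeling with no loss.

\begin{theorem}\label{thm:general}
Let $\A=(d,n_1,\dots,n_L,1)$ with $d\ge1$ and $n_1,\dots,n_L\ge2$. For every finite set $X\subseteq\R^d$ in general position,
\[
\dim_X(\A)=\min\{|X|,D\}.
\]
\end{theorem}

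\begin{proof}
By Lemma~\ref{lem:upper} and monotonicity, it suffices to prove $\dim_X(\A)=|X|$ when
\[
|X|\le D=(C+q+d+1)+(n_1-1)(d+1+q).
\]
Sort $X$ by a linear function $t$ that is injective on $X$. Cut it into consecutive segments $I,B_1,\dots,B_{n_1-1}$ with $|I|\le C+q+d+1$ and $|B_i|\le d+1+q$. Choose $h_i=t-\beta_i$ to be positive on $B_i\cup\dots\cup B_{n_1-1}$ and negative on the rest of $X$. Then (P1) and (P3) hold. General position gives (P2), as well as \eqref{eq:core} with $s=d+1$. Now apply Proposition~\ref{prop:rank}.
\end{proof}

This determines how many samples are needed for finite identifiability.

\begin{cor}\label{cor:ident}
Let $X$ be in general position. The following are equivalent.
\begin{enumerate}
\item We have $|X|\ge D$.
\item For all $\theta$ in some nonempty open set, the equation $f_\eta|_X=f_\theta|_X$ has only finitely many solutions $\eta$ up to scaling of the hidden neurons.
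\end{enumerate}
\end{cor}

\begin{proof}
Suppose that $|X|\ge D$. After deleting points, we may assume $|X|=D$. Consider the parameters for which the vector of incoming weights and bias of each hidden neuron has norm $0$ or $1$. They form a semialgebraic set $\Theta_0$ of dimension $D$, which meets every scaling orbit. The points of $\R^X$ with infinite fiber in $\Theta_0$ therefore lie in a closed semialgebraic set $Z$ of dimension less than $D$. The preimage of $\R^X\setminus Z$ is open, and it is nonempty by Theorem~\ref{thm:general}.

If $|X|<D$, every nonempty open set contains a regular parameter near which the rank is constant and less than $D$. The fiber through that parameter has larger dimension than any scaling orbit.
\end{proof}

We also recover the dimension formula of \citet{GM}, now on prescribed data and including $d=1$.

\begin{cor}\label{cor:outputs}
Let $\A'$ be obtained from $\A$ by allowing $c$ outputs. On every set $X$ of at least $D$ points in general position, the image of the evaluation map of $\A'$ has dimension $D+(c-1)(n_L+1)$. This is the number of parameters of $\A'$ minus its number of hidden neurons.
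\end{cor}

\begin{proof}
The scaling symmetries give the upper bound. Take a regular parameter of $\A$ of rank $D$. The kernel of its Jacobian consists of the scaling directions, and each nonzero such direction changes a hidden preactivation. Hence no nonzero kernel vector is supported on the output layer. In other words, the constant $1$ and the $n_L$ last activations are linearly independent on $X$. The weights and bias of each additional output affect only that output, so they add $n_L+1$ to the rank.
\end{proof}

\section{Arbitrary Data}\label{sec:arbitrary}

For degenerate data, parallel hyperplanes may produce blocks of small rank. We can still cut off a block of full rank, but we have little control over which points it contains. The remaining points may then become concentrated in a subspace. When this happens, we continue inside the subspace. We cover the points outside it by using the freedom in extending the neurons to the whole space.

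In this section, we identify $x\in X$ with $(1,x)\in\R^{d+1}$. Affine functions become linear forms, and distinct points of $X$ are not proportional. For a linear subspace $U$, let $U^\perp$ be the space of forms vanishing on $U$, and put $\rk_US=\dim(U+\spn S)-\dim U$.

A form on $U$ is \emph{admissible} if it does not vanish on any one-dimensional space of the form $U\cap\spn\{x,y\}$ with $x,y\in X$. If $U\subseteq F$, then the admissible extensions of an admissible form to $F$ are dense among all its extensions. Indeed, a line $F\cap\spn\{x,y\}$ either lies in $U$, and then equals $U\cap\spn\{x,y\}$, or excludes a hyperplane of extensions.

\subsection{Flipping a Basis}

\begin{lemma}\label{lem:flip}
Let $R\subseteq X\setminus U$, let $\lambda_0\in U^\perp$ have no zeros on $R$, and let $u$ be an admissible form on $U$. Then $u$ has an extension $h$ to $\R^{d+1}$ without zeros on $R$ such that
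\[
B=\{x\in R\mid h(x)\lambda_0(x)<0\}
\]
is a basis of $U+\spn R$ modulo $U$.
\end{lemma}

\begin{proof}
Adding a large multiple of $\lambda_0$ to any extension gives $B=\emptyset$. Suppose that we have an extension $h$ without zeros on $R$ for which $B$ is independent modulo $U$ but is not a basis. Choose a form $\lambda$ that vanishes on $U+\spn B$ and satisfies $\lambda(x_0)h(x_0)<0$ for some $x_0\in R$. Along the line $h+\tau\lambda$, a point $x$ with $\lambda(x)\ne0$ changes sign at $\tau_x=-h(x)/\lambda(x)$. All other points keep their values.

For distinct $x,y$, we have $\tau_x=\tau_y$ exactly when $h$ vanishes on the nonzero vector $v=\lambda(y)x-\lambda(x)y$. If $v\in U$, then $v$ spans $U\cap\spn\{x,y\}$, and admissibility gives $h(v)\ne0$. If $v\notin U$, then $h(v)\neq0$ after a small generic perturbation of the extension. We may thus assume that the $\tau_x$ are distinct.

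At least one of them is positive. Taking $\tau$ slightly larger than the smallest positive one adds exactly one point to $B$. This point lies outside $U+\spn B$, since $\lambda$ does not vanish there. Repeating the step produces a basis.
\end{proof}

\subsection{Covering the Points Outside a Subspace}

\begin{lemma}\label{lem:quotient}
Let $R\subseteq X\setminus U$, and let $k\ge0$ be an integer with $|S|\le k\rk_US$ for all $S\subseteq R$. Put $c=\rk_UR$, and let $u_1,\dots,u_m$ be admissible forms on $U$. In each of the following cases, they have extensions $h_1,\dots,h_m$ without zeros on $R$ with the stated property.
\begin{enumerate}
\item If $m\ge k+c-1$ and a form $\lambda_0\in U^\perp$ without zeros on $R$ is given, then $\sigma(\lambda_0)U^\perp+\sum_i\sigma(h_i)U^\perp$ interpolates $R$.
\item If $m\ge k+c$, then $\sum_i\sigma(h_i)U^\perp$ interpolates $R$.
\end{enumerate}
\end{lemma}

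\begin{proof}
We prove both statements by induction on $|R|$. They are trivial for $R=\emptyset$, so assume $k,c\ge1$. The second statement follows from the first. Choose any $\lambda_0\in U^\perp$ without zeros on $R$, and extend $u_m$ so that it has the signs of $\lambda_0$ on $R$. Then apply the first statement to the other $m-1$ forms.

To prove the first statement, apply Lemma~\ref{lem:flip} to $u_m$. We obtain $h_m$ and a set $B$ of $c$ points. Put $R'=R\setminus B$. The space
\begin{equation}\label{eq:difference}
\bigl(\sigma(h_m)-\sigma(\lambda_0)\bigr)U^\perp
\end{equation}
vanishes on $R'$ and interpolates $B$. It therefore suffices to interpolate $R'$ using $\lambda_0$ and the other $m-1$ forms. Any zeros of their extensions on $B$ can be removed afterwards by a small perturbation.

Let $W=U+\spn R$. Among the subspaces $U\subseteq F\subseteq W$, choose one that maximizes
\[
|R'\cap F|-(k-1)\dim F.
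\]
Since $|R'|\le(k-1)c$, the value at $W$ is at most the value at $U$. So we may take $F\ne W$. Comparing $F$ with $F+\spn S$ gives
\begin{equation}\label{eq:outside}
|S|\le(k-1)\rk_FS\qquad\text{for all }S\subseteq R'\setminus F.
\end{equation}
If $F=U$, we apply the first statement to $R'$ with $k-1$ in place of $k$, and we are done.

Otherwise, both $\rk_U(R'\cap F)$ and $\rk_F(R'\setminus F)$ are at most $c-1$. Since $m-1\ge k+(c-1)-1$, the first statement applies to $R'\cap F$ with the same $U$, $k$, and $\lambda_0$. Restrict the resulting forms to $F$. Perturb them to be admissible, keeping their restrictions to $U$ and their signs on $R'\cap F$.

Since also $m-1\ge(k-1)+(c-1)$, inequality \eqref{eq:outside} allows us to apply the second statement to these forms, the subspace $F$, and the set $R'\setminus F$. For the resulting extensions, $\sum_{i<m}\sigma(h_i)F^\perp$ interpolates $R'\setminus F$ and vanishes on $F$. The signs on $R'\cap F$ have not changed, and $F^\perp\subseteq U^\perp$. The triangular principle completes the proof.
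\end{proof}

\subsection{The Inductive Construction}

\begin{lemma}\label{lem:peel}
Let $R\subseteq X$, and let $k\ge0$ be an integer such that
\begin{equation}\label{eq:sparse}
|S|\le k(\rk S+q)+C\qquad\text{for all }S\subseteq R.
\end{equation}
Then, for every integer $m\ge\max\{0,k+\rk R-2\}$, the set $R$ has a peeling of length $m$ whose core has at most $C+q+2$ points.
\end{lemma}

\begin{proof}
We use induction on $|R|$. If $|R|\le C+q+2$, take $I=R$, empty blocks, and $h_i=-1$. Otherwise put $r=\rk R$. Then $r\ge2$ and $k(r+q)>q+2$, which implies $k\ge1$ and $m\ge1$.

Apply Lemma~\ref{lem:flip} with $U=0$ and the constant function $\lambda_0=-1$. This gives an affine function that is positive on $r$ affinely independent points of $R$ and negative on the others. Perturb it to be injective on $R$ and increase its constant term. We obtain $h_m$, without zeros on $R$, whose positive set $B_m\subseteq R$ has rank $r$ and size $\min\{|R|,r+q\}$. For $R'=R\setminus B_m$, we have
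\begin{equation}\label{eq:rest}
|R'|\le(k-1)(r+q)+C.
\end{equation}
It suffices to find a peeling of $R'$ of length $m-1$ with a core of the required size. Indeed, perturb its functions to have no zeros on $B_m$, and append $h_m$ and $B_m$. Conditions (P1) and (P2) are clear. Condition (P3) follows because $V_m$ vanishes on $R'$ and interpolates $B_m$.

If $R'$ satisfies \eqref{eq:sparse} with $k-1$ in place of $k$, such a peeling exists by induction. Otherwise, choose a subspace $F\subseteq\spn R$ that maximizes $|R'\cap F|-(k-1)\dim F$. Then
\[
|R'\cap F|>(k-1)(\dim F+q)+C.
\]
This forces $\dim F\ge2$ because $C\ge1$, and $\dim F\le r-1$ by \eqref{eq:rest}. As before, maximality gives \eqref{eq:outside}.

The set $R'\cap F$ satisfies \eqref{eq:sparse}, and $m-1\ge k+\dim F-2$. By induction, it has a peeling of length $m-1$ with a core $I$ of the required size. Restrict its functions to $F$ and perturb them to be admissible. We have
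\[
m-1\ge(k-1)+(r-2)\ge(k-1)+\rk_F(R'\setminus F).
\]
By Lemma~\ref{lem:quotient}(2), there are extensions $h_1,\dots,h_{m-1}$ for which $\sum_{i<m}\sigma(h_i)F^\perp$ interpolates $R'\setminus F$.

With the same core and blocks, these functions form a peeling of $R'$. Only (P3) needs to be checked. The sum of the spaces $V_i$ interpolates $(R'\cap F)\setminus I$, by (P3) for $R'\cap F$. It also contains $\sum_{i<m}\sigma(h_i)F^\perp$, which vanishes on $F$ and interpolates $R'\setminus F$. Hence it interpolates $R'\setminus I$.
\end{proof}

\subsection{The Dimension Formula}

We use the following theorem of \citet{Edmonds}. Let $g$ be an integer-valued, nondecreasing, submodular function on the subsets of $X$, with $g(\emptyset)=0$. Then the largest size of a set $X'\subseteq X$ that satisfies $|S|\le g(S)$ for all $S\subseteq X'$ is $\min_{S\subseteq X}\bigl(|X\setminus S|+g(S)\bigr)$.

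\begin{theorem}\label{thm:arbitrary}
Let $\A=(d,n_1,\dots,n_L,1)$ with $n_1,\dots,n_L\ge2$. Let $X\subseteq\R^d$ be any finite nonempty set, and suppose that $\delta=\dim\aff(X)$ is at most $n_1$. Then
\[
E_{n_1-\delta}(X)\le\dim_X(\A)\le E_{n_1}(X).
\]
In particular, $\dim_X(\A)$ differs from $E_{n_1}(X)$ by at most $\delta(\delta+n_2)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Put $k=n_1-\delta$. Define $g(S)=k(\rk S+q)+C$ for $S\ne\emptyset$, and $g(\emptyset)=0$. This function is nondecreasing. It is submodular because $\rk$ is submodular and lowering the value at $\emptyset$ preserves submodularity. By Edmonds' theorem, some $X'\subseteq X$ of size $E_k(X)$ satisfies \eqref{eq:sparse}.

We have $n_1-1=k+\rk X-2\ge k+\rk X'-2$. Lemma~\ref{lem:peel} gives a peeling of $X'$ of length $n_1-1$ that satisfies \eqref{eq:core} with $s=2$. By Proposition~\ref{prop:rank},
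\[
\dim_X(\A)\ge\dim_{X'}(\A)=E_k(X).
\]
Finally, increasing $k$ by one increases each term in \eqref{eq:E} by at most $\delta+1+q=\delta+n_2$.
\end{proof}

Fix all widths but the first, and let $k^*$ be the least $k$ for which $X$ satisfies \eqref{eq:sparse}. The theorem says that a nonsingular NTK requires $n_1\ge k^*$, and that $n_1\ge\max\{2,k^*+d\}$ suffices.

As an example, we consider binary inputs. The tropical restricted Boltzmann machine with $k$ hidden units is the set of functions $h_0+\sum_{i=1}^k[h_i]_+$ on $\{0,1\}^d$, where $h_i\in\Aff$, taken modulo constants. Its dimension is one less than the maximal dimension of $\Aff+\sum_{i=1}^k\sigma(h_i)\Aff$ on the cube. Conjecture~2.2 of \citet{CMS} predicts the value $\min\{(k+1)(d+1),2^d\}-1$.

\begin{cor}\label{cor:cube}
For every $d$, this prediction is correct whenever $|k-2^d/(d+1)|\ge(d+1)^2$.
\end{cor}

\begin{proof}
Let $X=\{0,1\}^d$, $r=d+1$, and $\kappa=2^d/r$. A subset of rank $\rho\ge1$ projects injectively to some $\rho-1$ coordinates, so it has at most $2^{\rho-1}\le\kappa\rho$ points. For one hidden layer, it follows that $E_j(X)\ge\min\{jr,2^d\}$ for all $j$. Theorem~\ref{thm:arbitrary} settles the case $k\ge\kappa+d$.

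The theorem also gives $\lfloor\kappa\rfloor+d$ units for which $\Aff+\sum_i\sigma(h_i)\Aff$ has dimension at least $\lfloor\kappa\rfloor r$. The linear map $(\varphi_i)_{i\ge0}\mapsto\varphi_0+\sum_{i\ge1}\sigma(h_i)\varphi_i$ on tuples of affine functions then has a kernel of dimension at most $r^2$. Every nonzero kernel vector involves some unit, and deleting that unit lowers the dimension of the kernel. After at most $r^2$ deletions the map is injective, and it stays injective under further deletions. This settles the case $k\le\kappa-r^2$.
\end{proof}

\section{Sharp Memory Capacity}\label{sec:capacity}

We now pass from an open set of labels to all labels. The \emph{memory capacity} $\capa(\A)$ is the largest $N$ such that the evaluation map is onto $\R^X$ for every set $X$ of $N$ points in $\R^d$. The key step is to fit one point in each of many intervals with a single neuron.

\begin{lemma}\label{lem:zigzag}
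Let $k,s\ge1$, and let $\tau_{i-1}<p_{i1}<\dots<p_{is}<\tau_i$ for $1\le i\le k$. There are signs $\varepsilon_1,\dots,\varepsilon_{s+2}$, depending only on $s$, with the following property. For all labels $y_{il}>0$, there are continuous functions $z_1,\dots,z_{s+2}$ on $[\tau_0,\tau_k]$, affine on each $[\tau_{i-1},\tau_i]$, such that
\[
\sum_{j=1}^{s+2}\varepsilon_j[z_j(p_{il})]_+=y_{il}\qquad\text{for all }i,l.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon_j=(-1)^{s-j}$ for $j\le s$. For $j=s,s-1,\dots,1$, we construct affine functions $w_{1j},\dots,w_{kj}$. We maintain that the signed residuals
\[
\rho_{ij}=\varepsilon_j\Bigl(y_{ij}-\sum_{j<j'\le s}\varepsilon_{j'}[w_{ij'}(p_{ij})]_+\Bigr)
\]
are positive. This holds for $j=s$. At step $j$, the conditions
\[
w_{1j}(\tau_0)=M,\qquad w_{ij}(p_{ij})=\rho_{ij},\qquad w_{i+1,j}(\tau_i)=-w_{ij}(\tau_i)
\]
determine $w_{1j},\dots,w_{kj}$ successively. By induction on $i$, as $M\to\infty$ we have $w_{ij}(\tau_{i-1})\to\infty$, and the slope of $w_{ij}$ tends to $-\infty$. For large $M$, it follows that $w_{ij}(p_{il})<0$ for all $l>j$. If $j>1$, then $\rho_{i,j-1}$ is $[w_{ij}(p_{i,j-1})]_+$ plus a number independent of $M$, so it is positive for large $M$. Fix such an $M$ and continue. At the end,
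\[
\sum_{j=1}^s\varepsilon_j[w_{ij}(p_{il})]_+=y_{il}\qquad\text{for all }i,l.
\]

For $j\le s$, set $z_j=(-1)^iw_{ij}$ on $[\tau_{i-1},\tau_i]$. These functions are continuous. Let $g=\sum_{j\le s}\varepsilon_jz_j$. Since $[-w]_+=[w]_+-w$, the sum $\sum_{j\le s}\varepsilon_j[z_j(p_{il})]_+$ equals $y_{il}$ for even $i$ and $y_{il}+g(p_{il})$ for odd $i$.

To remove the extra term, take a nonzero continuous function $Z$ that is affine on each interval and vanishes at each midpoint $(\tau_{i-1}+p_{i1})/2$. Its sign at $p_{il}$ depends only on $i$ and alternates with $i$. Scale $Z$ so that this sign is positive for odd $i$ and $|Z|>|g|$ at all $p_{il}$. Then $[Z+g]_+-[Z]_+$ equals $g$ at the points with odd $i$ and vanishes at the others. Take $z_{s+1}=Z+g$ with sign $-1$ and $z_{s+2}=Z$ with sign $+1$.
\end{proof}

\begin{theorem}\label{thm:capacity}
Let $\A=(d,n_1,\dots,n_L,1)$ with $L\ge2$ and $n_1,\dots,n_L\ge6$. Then
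\[
\sum_{\ell=2}^L(n_{\ell-1}-4)(n_\ell-5)\ \le\ \capa(\A)\ \le\ \sum_{\ell=2}^Ln_{\ell-1}n_\ell+n_1+n_L+1.
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper} for collinear points, with $S=X$.

For the lower bound, choose an affine function $t$ that is positive and injective on $X$, and regard $X$ as a subset of the positive $t$-axis. After adding points, we may split it into consecutive segments $X_2,\dots,X_L$ with $|X_\ell|=(n_{\ell-1}-4)(n_\ell-5)$. Put $X_1=\emptyset$, and write $X_{<\ell}$ and $X_{>\ell}$ for the unions of the earlier and later segments.

Arrange $X_\ell$ as in Lemma~\ref{lem:zigzag}, with $k=n_{\ell-1}-4$ and $s=n_\ell-5$, taking $\tau_k$ to the left of $X_{>\ell}$. Let $K_\ell$ consist of $\tau_1,\dots,\tau_k$ and one further point to the right of $\tau_k$ and to the left of $X_{>\ell}$. Then $|K_\ell|=n_{\ell-1}-3$. The functions $1$, $t$, and $[\tau-t]_+$ for $\tau\in K_\ell$ span all continuous piecewise affine functions with breakpoints in $K_\ell$. Because of the last two breakpoints, this span contains a function that agrees with any given $z_j$ from the lemma on $X_\ell$ and with any given affine function on $X_{>\ell}$.

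Each layer $\ell$ has three auxiliary neurons. The first computes $t$. The second is a \emph{switch} $[\gamma_\ell-t]_+$, where $\gamma_\ell$ is chosen so that the switch vanishes on $X_{>\ell}$ and is positive on the rest of $X$. The third is an \emph{accumulator}, described below. We let the other $n_\ell-3$ neurons, called \emph{working} neurons, compute
\begin{itemize}
\item zero on $X_{<\ell}$;
\item the $s+2=n_\ell-3$ functions $[z_j]_+$ of Lemma~\ref{lem:zigzag} on $X_\ell$;
\item the $n_\ell-3$ functions $[\tau-t]_+$ with $\tau\in K_{\ell+1}$, in a fixed order, on $X_{>\ell}$.
\end{itemize}
This is immediate for $\ell=1$. For $\ell\ge2$, the preceding paragraph expresses the required preactivations on $X_\ell\cup X_{>\ell}$ as affine functions of the activations of layer $\ell-1$. Subtracting a large multiple of the switch of that layer makes them negative on $X_{<\ell}$ and changes nothing on the rest of $X$.

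For $\ell\ge2$, let $G_\ell$ be the sum of the working activations of layer $\ell$ with the signs from the lemma. It vanishes on $X_{<\ell}$ and takes arbitrary prescribed positive values on $X_\ell$. On $X_{>\ell}$, it is a fixed function, independent of these values. Hence, given any $y\in\R^X$, we can arrange $G_2+\dots+G_L=y+M$ on $X$ for a sufficiently large constant $M$.

The accumulator of layer $\ell$ computes $G_2+\dots+G_{\ell-1}$ plus a constant large enough to keep it active on $X$. The output neuron adds $G_L$ to the last accumulator and subtracts the constants. It computes $y$.
\end{proof}

As the smallest hidden width tends to infinity, the ratio of the two bounds tends to $1$, uniformly in the depth and the input dimension.

\section{Open Questions}

\begin{enumerate}
\item \textbf{Exactness for Degenerate Data:} Is $\dim_X(\A)=E_{n_1}(X)$ for every $X$? Theorem~\ref{thm:arbitrary} is most informative when $n_1$ is much larger than $\dim\aff(X)$. An answer would also cover narrow first layers on high-dimensional degenerate data.

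\item \textbf{Several Outputs:} Corollary~\ref{cor:outputs} gives the dimension for $c$ outputs once there are enough points. The exact threshold is open. It must take into account hidden layers of width less than $c$.

\item \textbf{Size of the Full-Rank Set:} Our constructions give open sets of parameters, with no bound on their volume or on the conditioning of the kernel. How do these quantities depend on the geometry of a fixed data set near $|X|=D$?

\item \textbf{All Labels in General Position:} Theorem~\ref{thm:capacity} concerns worst-case inputs, for which the first-layer weights contribute only lower-order terms. Can all labels on $(1-o(1))D$ points in general position be fitted when these weights form a substantial part of $D$ and $d\to\infty$?
\end{enumerate}

\end{document}
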